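# Exact moment matching with $n+1$ scenarios for interior targets of large factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario set needs at least $n+1$ points to reproduce a nonsingular covariance matrix of $n$ assets. We prove that in high dimension this number also suffices to match every marginal moment up to a fixed even order, exactly and with positive probabilities, under two assumptions. The standardised moments must be bounded and lie a fixed margin inside the set attainable by arbitrary distributions. The correlation matrix must be close in operator norm to one generated by a fixed number of pervasive factors and residual variances bounded away from zero. The margin can be arbitrarily small, and it determines how close the matrix and how large the dimension must be. For uncorrelated assets the scenarios can be equally likely, and any bounded skewness and kurtosis that satisfy Pearson's inequality with a fixed slack can be matched. The proof packs many prescribed laws into a sample space no larger than their total dimension, and then corrects the moments without adding points. We also show that the conclusion fails without a margin and for general well conditioned correlation matrices. The result is an existence theorem, and the dimension required by its proof is far beyond practical sizes.

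## 1. Introduction

The size of a stochastic program is proportional to its number of scenarios, and in a multistage tree the number of branches is compounded at every stage. A scenario generator should therefore retain the trusted features of a distribution with as few points as possible.

In moment matching these features are the mean, the covariance matrix, and the marginal skewness and kurtosis (Høyland and Wallace, 2001). The generalised unscented transform of Ebeigbe et al. (2021), hereafter GenUT, reproduces them with $2n+1$ points, but its weights can be negative. Contreras (2026) showed that rotating the covariance factor often restores valid probabilities. He also proved that for two symmetric assets a rotation essentially reaches Pearson's bound, while for two skewed assets some attainable targets admit no feasible rotation. This leaves open which targets a small scenario set can match in higher dimension, and how many points the higher moments cost.

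For example, take uncorrelated assets with skewness $1$ and raw kurtosis $5/2$. These targets are attained by independent variables, since Pearson's inequality only asks for kurtosis $2$. With two assets no covariance factor makes GenUT feasible, and with $n$ assets the identity factor would need kurtosis $n+1$ (Contreras, 2026). We show that for every large $n$ the targets are matched exactly by $n+1$ equally likely scenarios, the number already required by the covariance alone.

The paper has three main results. First, for correlation matrices near a pervasive factor model in sufficiently high dimension, $n+1$ scenarios match every bounded target that is attainable with a fixed margin. The number of scenarios is optimal, no kurtosis target is raised, and the assumption on the distribution is only that it exists. Second, we prove the packing theorem behind this result. It realises a collection of bounded isotropic laws of bounded dimension, approximately and with nearly no correlation, on as many points as the laws have coordinates. Third, we show that neither the margin nor the restriction on the correlation matrix can be dropped.

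Section 2 discusses earlier work. Section 3 states the main theorem and derives it from the packing theorem and three lemmas. Section 4 examines the assumptions, Section 5 concludes, and Appendix A contains the remaining proofs.

## 2. Related literature

Optimisation based moment matching begins with Høyland and Wallace (2001) and the heuristic of Høyland et al. (2003). The general guarantee comes from Carathéodory's theorem, which gives one scenario per moment condition and hence about $n^2/2$ scenarios (Mehrotra and Papp, 2013; di Dio and Schmüdgen, 2018). Minnozzi and Sagliano (2026) record this count and the lower bound $n+1$, and search numerically between them. Spectral sparsification gives a linear number of points, even with linearly many exact side constraints, but it preserves the covariance only approximately (Batson et al., 2012; Lau et al., 2024).

Closed form generators use few points but restrict their positions. Ponomareva et al. (2015) match averaged third and fourth moments, GenUT matches them asset by asset, and Contreras (2026) characterises the feasibility of both for a given factor. Simplex rules match the mean and covariance with essentially the minimum number of points (Julier, 2003), and rotations of a sample or a simplex have been used to influence its other properties (Ledermann et al., 2011; Geyer et al., 2014). We know of no earlier theorem that gives exact marginal moments with $n+1$ points for a general class of skewed and correlated targets.

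The packing problem is related to orthogonal matrices with prescribed entries. Alexeev et al. (2025), answering Jaming and Matolcsi (2015), construct orthogonal matrices of all large orders with nearly constant absolute entries. Steinberg and Lin (2006) obtain uniform marginals in special orders. Flattening a spectrum by giving different pieces of a function different frequencies is an old idea, found in McFarland (1973) and Kahane (1980), and the corresponding flatness problem for sign sequences was recently solved by OpenAI (2026). Our construction combines that idea with the cyclotomic method of Wilson (1972) and with partial spreads (Beutelspacher, 1975). It allows skewed, vector valued and heterogeneous laws, as the main theorem requires.

## 3. Moment matching with $n+1$ scenarios

After shifting and scaling each asset, we may assume zero means and unit variances. Fix an even integer $k\ge4$. A *target* $(R,m)$ consists of a correlation matrix $R$ and numbers $m_{js}$ for $1\le j\le n$ and $3\le s\le k$. A random vector $X$ *matches* it if
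$$\mathbb EX=0,\qquad \mathbb EXX^\top=R,\qquad \mathbb EX_j^s=m_{js},$$
and the target is *attainable* if such a vector exists. We write $S_j=m_{j3}$ and $K_j=m_{j4}$.

The operator norm of a matrix is $\|\cdot\|$, the $L^p$ norm of a random variable is $\|\cdot\|_p$, and $W_p$ is the Wasserstein distance. For a random vector we put $\|X\|_*=\max_j\|X_j\|_{2k}$. A law is *isotropic* if it has mean zero and identity covariance.

### 3.1. Attainable targets and factor structure

A target has *margin* $\eta$ if $|m_{js}|\le1/\eta$ for all $j,s$, and $(R,m')$ is attainable whenever $\max_{j,s}|m'_{js}-m_{js}|\le\eta$. The attaining distributions are arbitrary.

A correlation matrix $R_0$ is an $(r,\eta)$ *factor matrix* if
$$R_0=BB^\top+D,\qquad B^\top B\succeq\eta nI_r,\qquad D\succeq\eta I,\tag{1}$$
where $B$ has $r$ columns and $D$ is diagonal. This is the usual model with pervasive factors (Chamberlain and Rothschild, 1983). The case $r=0$ means $R_0=I$.

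**Theorem 1.** *For every even $k\ge4$, integer $r\ge0$, and $\eta\in(0,1)$, there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $(R,m)$ have margin $\eta$, and suppose that $\|R-R_0\|\le\delta$ for some $(r,\eta)$ factor matrix $R_0$. Then $(R,m)$ is matched by $n+1$ scenarios with positive probabilities. When $r=0$, the probabilities can be equal.*

No smaller set can work, because $N$ points have a covariance matrix of rank at most $N-1$. The factor assumption concerns only the matrix $R$, so the residuals of the attaining distribution may depend on each other and on the factors. For four moments the margin reduces to a slack in kurtosis.

**Corollary 1.** *Let $k=4$. Theorem 1 remains true if the margin assumption is replaced by the following one: $K_j\le1/\eta$ for all $j$, and some distribution with mean zero, covariance $R$, and skewnesses $S_j$ has kurtoses at most $K_j-\eta$. In particular, for $n\ge n_0(\eta)$, uncorrelated assets with*
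$$S_j^2+1+\eta\le K_j\le1/\eta\qquad(j=1,\dots,n)$$
*are matched by $n+1$ equally likely scenarios.*

**Remark 1.** For given probabilities, fix points $z_0,\dots,z_n$ with mean zero and identity covariance. Every set with these probabilities, mean zero, and covariance $R$ has the form $R^{1/2}Qz_i$ with $Q$ orthogonal. Theorem 1 is therefore a statement about covariance rotations, with a simplex in place of the $n$ lines used by GenUT.

### 3.2. Packing prescribed laws

Sampling $N$ independent standardised variables $N$ times reproduces their marginal laws, but the largest eigenvalue of the sample covariance is then close to four. The next theorem brings it down to one, which is asymptotically the smallest value the trace allows.

**Theorem 2.** *For all $g$, $\Lambda$, and $\epsilon>0$ there is $N_0$ with the following property. Let $N\ge N_0$, and let $\nu_1,\dots,\nu_M$ be isotropic laws, each of dimension at most $g$ and supported in the ball of radius $\Lambda$, whose dimensions add up to at most $N$. Then there are mean zero random vectors $Z_1,\dots,Z_M$ on $N$ equally likely points such that*
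$$\operatorname{Cov}(Z_1,\dots,Z_M)\preceq I,\qquad W_{2k}(\operatorname{law}Z_i,\nu_i)\le\epsilon\quad(i=1,\dots,M).$$

The construction writes a product of these laws as a function on a binary group. Its Fourier coefficients are nearly Gaussian and can therefore be sorted into nearly orthogonal bases. Many copies of the function are then placed on a larger group so that the coefficients meeting at any frequency belong to one basis.

### 3.3. Reduction to finitely many states

From now on we work under the assumptions of Theorem 1, with $\delta\le\eta/2$, so that $R\succeq(\eta/2)I$. In the rest of Section 3, the letters $C$ and $c$ denote positive constants that depend only on $k,r,\eta$, unless stated otherwise. We first replace the unknown attaining distribution by a simple one.

**Lemma 3.** *There is $\Lambda=\Lambda(k,r,\eta)$ such that, for small $\delta$ and large $n$, the target $(R_0,m)$ is matched by a vector $Y=a+\zeta$ with the following properties.*

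*(a) The vector $a$ is a function of a random state $\omega$, each of whose values has probability $P_\omega\ge1/\Lambda$. If $r=0$, then $a=0$.*

*(b) We have $\mathbb E[\zeta\mid\omega]=0$, $|a_j|\le\Lambda$, $|\zeta_j|\le\Lambda$, and $v_j:=\mathbb E\zeta_j^2\ge1/\Lambda$.*

*(c) Given the state, the $\zeta_j$ are independent. In a nonempty set of states, called special, $\zeta_j=\sqrt{v_j}\,U_j$ with $U_j$ uniform on $[-\sqrt3,\sqrt3]$.*

Rotating two independent variables does not change their marginal moments to first order. To make small rotations useful for correcting errors, we introduce some dependence in the special states.

By (1) and the Woodbury identity,
$$R_0^{-1}=D^{-1}-\Xi,\qquad |\Xi_{jl}|\le C/n,\tag{2}$$
so $R_0^{-1}$ has bounded absolute row sums. Call asset $l$ *regular* if $\|(R_0^{-1}a)_l\|_2\le n^{-1/4}$. The covariance of $R_0^{-1}a$ has rank at most $\Lambda$ and is at most $R_0^{-1}\preceq I/\eta$. Its trace is therefore bounded, and only $O(\sqrt n)$ assets are not regular.

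For large $n$ we can thus divide the assets into $\lceil n/(2k-2)\rceil$ *groups*, each consisting of a *core* of $2k-3$ regular assets and at most one *extra* asset. Each asset $j$ receives *helpers* $h_3(j),\dots,h_k(j)$ in the core of its group. Numbering the core cyclically, we put $h_s(j)=j+s-2$ for a core asset, and we give the extra asset any $k-2$ distinct helpers. All the unordered pairs $\{j,h_s(j)\}$ are distinct.

Let $\psi_t$ be the orthonormal polynomial of degree $t$ for the law of $U_j$, with positive leading coefficient. In special states we keep the groups independent, but give the $U_j$ of each group the density
$$1+\kappa\sum_j\sum_{s=3}^k\psi_{s-1}(x_j)\,x_{h_s(j)}$$
with respect to the product law, where $\kappa=\kappa(k)>0$ is small enough to keep it positive. The marginals are unchanged. For $l\ne j$, the conditional mean $\mathbb E[U_l\mid U_j]$ equals $\kappa\psi_{s-1}(U_j)$ if $l=h_s(j)$, and zero otherwise. The $U_j$ thus remain uncorrelated, and $Y$ still matches $(R_0,m)$. Since $\psi_t$ is orthogonal to polynomials of lower degree, for $l\ne j$ we have
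$$\mathbb E[Y_j^{s-1}\zeta_l]=0\ \text{ unless }l\in\{h_3(j),\dots,h_s(j)\},\qquad \mathbb E[Y_j^{s-1}\zeta_{h_s(j)}]\ge c.\tag{3}$$
From here on, $Y=a+\zeta$ denotes the modified vector.

Applying Theorem 2 separately in every state would use $n$ points per state. The next lemma avoids this by confining the noise of different states to orthogonal subspaces.

**Lemma 4.** *For every $\epsilon>0$ and all large $n$, there are random vectors $a',\zeta'$ on $n+1$ points, with probabilities at least $1/(\Lambda(n+1))$ and equal when $r=0$, such that*
$$\mathbb E[\zeta'\mid a']=0,\qquad \operatorname{Cov}(\zeta')\preceq\operatorname{diag}(v).$$
*For each group, $(a',\zeta')$ can be coupled with $(a,\zeta)$ so that $a'=a$ and $\|\zeta'_j-\zeta_j\|_{2k}\le\epsilon$ for every $j$ in the group.*

### 3.4. Restoring the covariance and the moments

The scenarios of Lemma 4 have slightly too little covariance. Ordinary whitening could concentrate the correction on a few points and destroy the higher moments, so we use a random correction that spreads it out.

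**Lemma 5.** *Fix $c_0>0$. On $n+1$ points with probabilities at least $c_0/n$, let $X$ have mean zero, $\|X\|_*\le1/c_0$, and $\operatorname{Cov}(X)\preceq R$, where $R\succeq c_0I$ is a correlation matrix.*

*(a) For every $\epsilon>0$ there is $\beta>0$ such that, for large $n$, if $\min_j\mathbb EX_j^2\ge1-\beta$, then some $X'$ on the same space has mean zero, covariance $R$, and $\|X'-X\|_*\le\epsilon$.*

*(b) For large $n$ and every $\beta\in[0,1]$, if $\operatorname{Cov}(X)\succeq(1-\beta)R$, then some $X'$ on the same space has mean zero, covariance $R$, and*
$$\|X'-X\|_*\le C\sqrt\beta,\qquad |\mathbb E(X_j')^s-\mathbb EX_j^s|\le C\beta\quad(3\le s\le k).$$

*The constants and thresholds depend only on $k$ and $c_0$, and in part (a) also on $\epsilon$.*

**Proof of Theorem 1.** Apply Lemma 4 with a small $\epsilon$ and put $X^0=a'+\zeta'$. This vector has mean zero, its marginal moments up to order $k$ are within $C\epsilon$ of their targets, and
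$$\operatorname{Cov}(X^0)\preceq\operatorname{Cov}(a)+\operatorname{diag}(v)=R_0\preceq(1+2\delta/\eta)R.$$
After rescaling, Lemma 5(a) gives a vector $X^1$ with mean zero and covariance $R$. By choosing $\epsilon$ and $\delta$ small and $n$ large, we can make both $\|X^1-X^0\|_*$ and the moment errors of $X^1$ as small as we wish.

Consider skew symmetric matrices $A$ supported on the pairs $\{j,h_s(j)\}$, with free entries $A_{j,h_s(j)}$. For a vector $X$ on the scenario space, define the square linear map
$$(\mathcal J_XA)_{js}=s\sum_lA_{jl}\,\mathbb E\big[X_j^{s-1}(R_0^{-1}X)_l\big].$$
It is block diagonal, with one block of bounded size per group. By (2), its entries are bounded and Lipschitz in $X$ on bounded sets for $\|\cdot\|_*$.

We claim that it is invertible near $X^0$. We have
$$(R_0^{-1}X^0)_l=(R_0^{-1}a')_l+\zeta'_l/D_{ll}-(\Xi\zeta')_l.$$
The last term has $L^2$ norm $O(n^{-1/2})$, by (2) and $\operatorname{Cov}(\zeta')\preceq I$. Hence, for a regular $l\ne j$ in the group of $j$,
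$$\mathbb E\big[(X^0_j)^{s-1}(R_0^{-1}X^0)_l\big]=D_{ll}^{-1}\,\mathbb E[Y_j^{s-1}\zeta_l]+O(\epsilon+n^{-1/4}).$$
Order the equations and unknowns of a group with the extra asset first, and by increasing $s$ within each asset. By (3), the block is within $O(\epsilon+n^{-1/4})$ of a bounded lower triangular matrix whose diagonal is at least $c$. There is therefore a constant $\rho\in(0,1)$ such that $\mathcal J_X^{-1}$ has norm at most $C$ in the maximum norm whenever $\|X-X^0\|_*\le\rho$.

Let $X$ lie in this neighbourhood, with mean zero, covariance $R$, and a small error $e=\max_{j,s}|\mathbb EX_j^s-m_{js}|$. Solve $(\mathcal J_XA)_{js}=m_{js}-\mathbb EX_j^s$ and put
$$\widetilde X=X+AR_0^{-1}X.$$
Then $\|A\|\le Ce$ and $\|\widetilde X-X\|_*\le Ce$, and the binomial expansion shows that $\widetilde X$ has moment errors at most $Ce^2$. Writing $E=R-R_0$ and using $A^\top=-A$, we obtain
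$$\operatorname{Cov}(\widetilde X)=R+AR_0^{-1}E-ER_0^{-1}A-AR_0^{-1}RR_0^{-1}A.$$
This lies between $(1-\beta)R$ and $(1+\beta)R$ for $\beta=C(\delta+e)e$. Divide $\widetilde X$ by $\sqrt{1+\beta}$ and apply Lemma 5(b). The result has mean zero and covariance $R$, lies within $C\sqrt e$ of $X$, and has moment errors at most $C(\delta+e)e\le e/2$.

Iterate this step from $X^1$. The errors decrease geometrically, and the total displacement is at most a constant times the square root of the first error. The iterates therefore stay in the neighbourhood and converge. Their limit matches $(R,m)$, and the probabilities have not changed. ∎

## 4. The role of the assumptions

Theorem 1 fails on the boundary of the attainable set. For $R=I$, $S_j=0$, and $K_j=1$, all scenario coordinates must be $\pm1$. With $n+1$ scenarios $x_i$ of probabilities $p_i$, the square matrix with columns $\sqrt{p_i}\,(1,x_i^\top)^\top$ has orthonormal rows. Its columns then have unit length, which forces $p_i=1/(n+1)$ and produces a Hadamard matrix. For $n\ge2$ this is impossible unless four divides $n+1$.

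A restriction on the correlation matrix is also needed, even if any linear number of scenarios is allowed.

**Proposition 6.** *For all $\delta>0$ and $C_0\ge2$ there is $\eta>0$ with the following property. For every large $n$, some correlation matrix $R$ with $\|R-I\|\le\delta$ is attainable with all $S_j=0$ and $K_j=1$, but every distribution with mean zero, covariance $R$, and at most $C_0n$ scenarios has a marginal kurtosis above $1+\eta$.*

The target with $S_j=0$ and $K_j=1+\eta$ then has the slack required in Corollary 1 and is not matched by $C_0n$ scenarios. The tolerance $\delta$ in Theorem 1 must therefore shrink with the margin, and the theorem does not extend to all well conditioned matrices.

## 5. Conclusion

For large factor models, marginal moments of bounded order can be matched without adding any scenarios to those required by the covariance matrix, provided the bounded targets are attainable with a fixed margin. For uncorrelated assets with bounded kurtosis, Pearson's inequality is asymptotically the only restriction.

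The proof gives neither a closed form nor a practical value of $n_0$, and it does not control unmatched comoments or the quality of decisions. Finding the true size of $n_0$, and an efficient search over rotated simplices, remains open.

## Appendix A. Proofs

Symbols introduced within a proof are local to it.

### A.1. Kurtosis slack

**Proof of Corollary 1.** We show that the target has a margin $\tau=\tau(\eta)\le\eta$. Let $S',K'$ be within $\tau$ of $S,K$ in every coordinate. Give weight $1-\tau$ to the distribution in the hypothesis. Give weight $\tau$ to a normal vector with covariance $R-(\eta/2)I$ plus independent noises of mean zero and variance $\eta/2$.

To obtain $S'$ and $K'$, noise $j$ needs third moment $u=S_j+(S_j'-S_j)/\tau$ and a certain fourth moment $w\ge\eta/\tau-4$. Since $|u|\le\eta^{-1/2}+1$, Pearson's condition $w\ge\eta^2/4+2u^2/\eta$ holds for small $\tau$. It is sufficient for such a law to exist (Contreras, 2026, Lemma 1). When $R=I$, independent marginals with kurtoses $K_j-\eta$ satisfy the hypothesis. ∎

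### A.2. The packing theorem

**Proof of Theorem 2.** Take $\epsilon<1/10$. After a final rescaling, it is enough to obtain distances $O(\epsilon)$ and covariance at most $(1+O(\epsilon))I$. Adding symmetric sign variables, we may assume that the dimensions add up to $N$.

The admissible laws form a compact set for $W_{2k}$. Each is the image of a standard normal variable $\gamma$ under a bounded measurable map, which can be approximated in $L^{2k}$ by bounded Lipschitz maps. After an affine normalisation, we may therefore assume that every $\nu_i$ is one of $t_0$ fixed isotropic laws $\varphi_t(\gamma)$, with $\varphi_t$ bounded and Lipschitz. Let type $t$ have dimension $g_t$ and occur $M_t$ times.

Let $d_0\ge t_0g/\epsilon$ be large. A *profile* is a vector $h$ of nonnegative integers with $d=\sum_th_tg_t\in[d_0,6d_0]$. Let $\nu_h$ be the law on $\mathbb R^d$ with $h_t$ independent blocks of type $t$. There are finitely many profiles, and Steps 1 to 3 are carried out for each of them with the same group $G$.

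*Step 1. Functions whose Fourier coefficients form bases.* Let $G$ be a large vector space over $\mathbb F_2$, and write
$$\hat f(\chi)=|G|^{-1/2}\sum_{z\in G}f(z)(-1)^{\chi\cdot z}.$$
Let the values $F(z)$, $z\in G$, be independent with law $\nu_h$. Let $\pi$ be the nearest point projection of $\mathbb R^d$ onto the ball of radius $\sqrt d$. Define $f$ by $\hat f(0)=0$ and $\hat f(\chi)=\pi(\hat F(\chi))$ for $\chi\ne0$.

Because $\pi$ is odd, the law of $(f(z),F(z))$ does not depend on $z$. The coefficients $\hat F(\chi)$, $\chi\ne0$, have a common law. As $|G|\to\infty$ it converges, together with its second moments, to that of a standard normal vector $\gamma_d$. Parseval's identity gives, for each coordinate $j$,
$$\mathbb E\big(f_j(z)-F_j(z)\big)^2\longrightarrow\frac1d\,\mathbb E\big(|\gamma_d|-\sqrt d\big)_+^2\le\frac2d.$$
The difference $f_j(z)-F_j(z)$ is a Lipschitz function of the underlying normal variables, with constant at most $2\max_t\operatorname{Lip}(\varphi_t)$. By Gaussian concentration its $L^{4k}$ norm is bounded independently of $d$ and $G$. By interpolation, if $d_0$ and then $G$ are large, every block of $f(z)$ has a law within $\epsilon/2$ of its type in $W_{2k}$.

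Take $H$ independent copies $f_1,\dots,f_H$, where $H$ is a large multiple of $d$. Call $\lambda=(u,\chi)$ with $1\le u\le H$ and $\chi\ne0$ a *label*. Let $\mathcal L$ be the set of labels and put $w_\lambda=\hat f_u(\chi)$, so that $|w_\lambda|^2\le d$. We can fix a realisation with the following two properties.

(i) For uniform $(u,z)$, every block of $f_u(z)$ has a law within $\epsilon$ of its type.

(ii) All but a fraction $\epsilon/d$ of the labels can be divided into tuples of size $d$, each satisfying $\sum w_\lambda w_\lambda^\top\preceq(1+\epsilon)dI$.

Property (i) follows from the law of large numbers. For (ii), draw $|\mathcal L|/d$ independent tuples $(\varrho Oe_1,\dots,\varrho Oe_d)$, with $O$ Haar orthogonal and $\varrho$ independent and distributed as $|\pi(\gamma_d)|$. For large $G$ and then large $H$, the empirical law of these vectors and that of the $w_\lambda$ are both arbitrarily close in $W_1$ to the law of $\pi(\gamma_d)$. An optimal coupling of the two lists can be chosen to be a bijection. By Markov's inequality, all but a fraction $\epsilon/d$ of the tuples have total displacement at most $\epsilon/3$. The corresponding matrices have norm at most $\sqrt d+\epsilon/3$, which gives (ii).

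*Step 2. Classes.* We define a set of *classes* and injections $\kappa_i$, $i\in\mathbb Z_d$, from labels to classes. A tuple $(\lambda_j)_{j\in\mathbb Z_d}$ from (ii) receives $d$ new classes $c_j$, with $\kappa_i(\lambda_j)=c_{i+j}$. Each remaining label receives $d$ new classes, one for each $i$. We add an unused class if necessary to make the number $e$ of classes odd. For large $H$ we have $e\le(1+2\epsilon)|\mathcal L|$, and every class $c$ satisfies
$$\sum_{(i,\lambda):\,\kappa_i(\lambda)=c}w_\lambda w_\lambda^\top\preceq(1+\epsilon)dI.\tag{4}$$

*Step 3. Frequencies.* Choose a large $q=2^\ell$ with $q\equiv1\pmod e$, and identify the classes with the cosets of the subgroup $\mathcal C$ of index $e$ in $\mathbb F_q^*$. For every $i$ and $u$ there is an injective linear map $\iota:G\to\mathbb F_q$ with $\iota(\chi)\in\kappa_i(u,\chi)$ for all $\chi\ne0$.

To see this, extend $\iota$ one dimension at a time. If the current image is $\mathcal Y$, we need $x$ such that $x+y$ lies in a prescribed coset for each $y\in\mathcal Y$. We use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.41): if $\psi$ is a multiplicative character of order $e$, and the monic polynomial $P$ has $t$ distinct roots and is not an $e$th power, then $|\sum_x\psi(P(x))|\le(t-1)\sqrt q$. Expanding the coset indicators in powers of $\psi$ shows that there are $qe^{-|\mathcal Y|}+O(|\mathcal Y|\sqrt q)$ suitable $x$. This is positive for large $q$.

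Multiplying these maps by the elements of $\mathcal C$ gives, for each $i$, a family of $H(q-1)/e$ maps. Their images meet only at zero, because $\kappa_i$ is injective.

For $s\ge2\ell$, the space $V=\mathbb F_2^s$ contains $2^{s-\ell}$ subspaces of dimension $\ell$ that meet only at zero. Indeed, embed $\mathbb F_2^\ell$ linearly in $\mathbb F_{2^{s-\ell}}$ and take the graphs of the maps $x\mapsto\alpha x$. Identify each of these subspaces with $\mathbb F_q$, so that each of its nonzero vectors has a class. For each $i$ we obtain injective linear maps
$$\iota_{i,t}:G\to V,\qquad t\in\mathbb Z_{T^+},\qquad T^+=H\,2^{s-\ell}(q-1)/e,$$
whose images meet only at zero. We number them so that $\iota_{i,t}(\chi)$ has class $\kappa_i(u(t),\chi)$, where $u(t)\equiv t\pmod H$. If $q\ge1/\epsilon$, then
$$T^+\ge T:=\lfloor(1-3\epsilon)2^s/|G|\rfloor,$$
and $T$ does not depend on the profile.

*Step 4. The scenarios.* Consecutive values of $T2^s$ have a ratio tending to four. For large $N$ we can thus choose a large $s$ with $d_0\le N/(T2^s)\le5d_0$. Put $h_t=\lceil M_t/(T2^s)\rceil$. Then
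$$N\le dT2^s\le(1+\epsilon)N,\tag{5}$$
and $h$ is a profile. Let $T'\le T$ be the largest multiple of $H$ with $dT'2^s\le N$.

Index $dT'2^s$ of the points by $(i,b,y)$, with $i\in\mathbb Z_d$, $0\le b<T'$, and $y\in V$. Only $O(\sqrt N)$ points remain. For $0\le a<T$ and $x\in V$, define
$$Z_{a,x}(i,b,y)=f_{u(a+b)}\big(\iota_{i,a+b}^\top(x+y)\big),$$
and set $Z_{a,x}=0$ on the remaining points. Each transpose is surjective, and $u(a+b)$ is equidistributed as $b$ varies. Hence $Z_{a,x}$ has mean zero, and by (i) its blocks have laws within $2\epsilon$ of their types for large $N$. There are at least $M_t$ blocks of type $t$ in total, and we discard the surplus at the end.

It remains to bound the covariance. Given $c_{a,x}\in\mathbb R^d$, put $\tilde c_a(\xi)=\sum_xc_{a,x}(-1)^{\xi\cdot x}$. Fourier inversion gives
$$\sum_{a,x}\langle c_{a,x},Z_{a,x}(i,b,y)\rangle=|G|^{-1/2}\sum_a\sum_{\chi\ne0}\langle\tilde c_a(\xi),w_{u(a+b),\chi}\rangle(-1)^{\xi\cdot y},\qquad \xi=\iota_{i,a+b}(\chi).$$
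For fixed $(i,b)$ the frequencies $\xi$ are distinct. The sum over $y$ of the square of this expression is therefore
$$\frac{2^s}{|G|}\sum_{a,\chi}\langle\tilde c_a(\xi),w_{u(a+b),\chi}\rangle^2.$$
For fixed $(a,i)$, each $\xi$ arises from at most one pair $(b,\chi)$, and $\kappa_i$ sends the corresponding label to the class of $\xi$. Summing over $(i,b)$ and using (4), we obtain
$$\mathbb E\Big(\sum_{a,x}\langle c_{a,x},Z_{a,x}\rangle\Big)^2\le\frac{(1+\epsilon)d\,2^s}{N|G|}\sum_{a,\xi}|\tilde c_a(\xi)|^2=\frac{(1+\epsilon)d\,4^s}{N|G|}\sum_{a,x}|c_{a,x}|^2.$$
By (5) and the definition of $T$, the last coefficient is at most $1+O(\epsilon)$. ∎

### A.3. The state model

**Proof of Lemma 3.** We choose $\tau$ small, then $\beta$ much smaller than $\tau$, and finally $\delta$ small and $n$ large. Constants $C$ and constants implied by $O(\cdot)$ depend only on $k,r,\eta$.

Let $g_s$ be the standard normal moments. For small $\tau$, the margin provides a vector $X$, on an atomless space, with covariance $R$ and moments
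$$m^*_{js}=(m_{js}-\tau g_s)/(1-\tau).$$
In particular, $\|X_j\|_k\le C$.

*Factors and residuals.* Put $F=(B^\top B)^{-1}B^\top X$ and $\varepsilon=X-BF$. The rows $b_j$ of $B$ have length at most one, so the columns of $(B^\top B)^{-1}B^\top$ have length at most $1/(\eta n)$. Thus $\mathbb E|F|^k\le C$. If $\Pi$ is the projection onto the range of $B$, then
$$\operatorname{Cov}(\varepsilon)=(I-\Pi)(D+R-R_0)(I-\Pi)\preceq2I.$$
Also, $\operatorname{Cov}(F)=I+O(1/n)$, $\|\operatorname{Cov}(F,\varepsilon)\|=O(n^{-1/2})$, and $|\Pi e_j|=O(n^{-1/2})$. For any set $J$ of bounded size, the vector $\Psi=(F,D_J^{-1/2}\varepsilon_J)$ therefore satisfies
$$\operatorname{Cov}(\Psi)\preceq(1+\beta)I\tag{6}$$
once $\delta$ is small and $n$ is large.

*Partitions.* Suppose a random vector has bounded dimension and bounded $k$th moment. Then the space can be divided into a bounded number of equally likely cells so that the vector varies by at most $\beta$ on each cell, except on *bad* cells of total probability at most $\beta^{k(k-1)}$. To do so, cover a large ball by sets of diameter $\beta$, cut their preimages into cells of the same small probability, and regroup what is left.

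Let $\mathcal G$ be such a partition for $F$, with $L$ cells, and take it trivial when $r=0$. Since $\operatorname{Cov}(\varepsilon)\preceq2I$, we have $\sum_j\|\mathbb E[\varepsilon_j\mid\mathcal G]\|_2^2\le2L$. The set
$$J=\{j:\|\mathbb E[\varepsilon_j\mid\mathcal G]\|_\infty>\beta\}$$
thus has at most $2L^2/\beta^2$ elements, and it is empty when $r=0$.

Obtain $\mathcal G'$ by applying the same construction to $X_J$ within each good cell of $\mathcal G$, leaving the bad cells whole. For $j\notin J$, obtain $\mathcal G_j$ by applying it to $X_j$ within every cell of $\mathcal G$. Let $\bar X_j$ be $\mathbb E[X_j\mid\mathcal G']$ for $j\in J$ and $\mathbb E[X_j\mid\mathcal G_j]$ otherwise. The inequalities of Hölder and Jensen give
$$\|\bar X_j-X_j\|_{k-1}\le C\beta,\qquad\|\bar X_j\|_k\le\|X_j\|_k.\tag{7}$$

*The first component.* Let $\Phi$ consist of the columns of $B$ and the columns $\sqrt{D_{jj}}\,e_j$ for $j\in J$. Take the cell of $\mathcal G'$ as the state, and put $a^1=\Phi\,\mathbb E[\Psi\mid\mathcal G']$.

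For $j\in J$ we have $a^1_j=\bar X_j$, and we set $\zeta^1_j=0$. For $j\notin J$ we have $a^1_j=b_j^\top\mathbb E[F\mid\mathcal G']$, which is everywhere within $2\beta$ of $\mathbb E[X_j\mid\mathcal G]$. For these $j$, draw $\zeta^1_j$ independently from the conditional law of $\bar X_j-\mathbb E[X_j\mid\mathcal G]$ on the cell of $\mathcal G$ that contains the state.

The vector $Y^1=a^1+\zeta^1$ has mean zero, and each $Y^1_j$ can be coupled to lie within $2\beta$ of $\bar X_j$. By (7),
$$\mathbb E(Y^1_j)^2=1+O(\beta),\qquad\mathbb E(Y^1_j)^s=m^*_{js}+O(\beta)\quad(3\le s<k),\qquad\mathbb E(Y^1_j)^k\le m^*_{jk}+C\beta.$$
By (6), $\operatorname{Cov}(a^1)=\Phi H\Phi^\top$ with $H\preceq(1+\beta)I$. For $j\notin J$ we have $\mathbb E(a_j^1)^2=|b_j|^2+O(\beta)$, and hence $\mathbb E(\zeta^1_j)^2=D_{jj}+O(\beta)$.

*The second component.* The matrix $R_0$ equals $\Phi\Phi^\top$ plus the part of $D$ outside $J$, and $I-(1-\tau)H\succeq(\tau/2)I$. It follows that
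$$\tau^{-1}\big(R_0-(1-\tau)\operatorname{Cov}(Y^1)\big)=GG^\top+D',$$
where $G$ has $r+|J|$ columns and $D'\succeq D/2$ is diagonal. The diagonal entries of $GG^\top+D'$ are $1+O(\beta/\tau)$.

Let $\xi$ have independent coordinates with the Gauss Hermite law on $k/2+1$ nodes, which has normal moments up to order $k$. Put $Y^2=G\xi+\zeta^2$, with $\xi$ as the state. The $\zeta^2_j$ are independent, with mean zero and variance $D'_{jj}$, and their higher moments are still to be chosen.

*The mixture.* Mix $Y^1$ and $Y^2$ with weights $1-\tau$ and $\tau$, recording the component in the state. The mixture has the form $a+\zeta^0$, with covariance $R_0$, $\|a_j\|_k\le C$, and $v_j=\mathbb E(\zeta^0_j)^2\in[\tau\eta/2,1]$. Independently, with probability $\beta$, declare the state special and replace $\zeta^0_j$ by $\sqrt{v_j}\,U_j$. This defines $Y$ and preserves the covariance. Moreover,
$$\mathbb EY_j^s=(1-\beta)\big((1-\tau)\mathbb E(Y^1_j)^s+\tau\,\mathbb E(Y^2_j)^s\big)+\beta\,\mathbb E(a_j+\sqrt{v_j}\,U_j)^s.$$
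The last term is $O(\beta)$ and does not involve the moments still to be chosen.

The equations $\mathbb EY_j^s=m_{js}$ therefore prescribe $\mathbb E(Y^2_j)^s=g_s+O(\beta/\tau)$ for $s<k$, and a value in $[g_k-C\beta/\tau,\,C/\tau]$ for $s=k$. Solve successively for the moments of $\zeta^2_j$. Those of order below $k$ are within $O(\beta/\tau)$ of the moments of $N(0,D'_{jj})$. The $k$th is at most $C/\tau$ and at least the normal value minus $C\beta/\tau$.

For small $\beta/\tau$, the Hankel matrix of these moments is bounded and uniformly positive definite. Such a sequence has a representing law, namely the Gauss rule obtained by setting the moment of order $k+1$ to zero (Curto and Fialkow, 1991). Its nodes are the eigenvalues of the inverse Hankel matrix times the shifted Hankel matrix, so they are bounded.

All cells have probabilities bounded below in terms of $k,r,\eta$. The conditional expectations above are consequently bounded as well, and a suitable $\Lambda$ exists. ∎

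### A.4. Sharing the scenarios among states

**Proof of Lemma 4.** When $r=0$ we have $a=0$. The unconditional law of each group is bounded and isotropic, so Theorem 2 with $N=n+1$ gives the result.

In general, divide $\zeta_j$ by $\sqrt{v_j}$ and put $\gamma_{j\omega}=\mathbb E[\zeta_j^2\mid\omega]$. Then $\sum_\omega P_\omega\gamma_{j\omega}=1$, and $\gamma_{j\omega}=1$ in special states. By compactness, the groups fall into a bounded number of types within which the conditional laws are as close as we wish in every state. Replace the laws of each group by those of a representative of its type.

Choose a large prime $\ell$. After adding a bounded number of dummy groups, to be discarded at the end, divide the groups into *batches* of $\ell^2$ groups of one type. Index each batch by the plane $\mathbb F_\ell^2$. For each of the $\ell+1$ directions $c$, let $\Pi_c$ be the projection onto the functions on the plane that have sum zero and are constant on lines of direction $c$. These projections are mutually orthogonal and have rank $\ell-1$.

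For each position $j$ in the group, choose sets of directions $C_{j\omega}$, disjoint for different $\omega$, with
$$|C_{j\omega}|=\lfloor\ell P_\omega\gamma_{j\omega}\rfloor.$$
For special states use the same set for every $j$.

In a state $\omega$ that is not special, define the noise of the batch independently for each position $j$ as follows. Choose $c\in C_{j\omega}$ uniformly, and give the $\ell$ lines of that direction independent values with the conditional law of $\zeta_j$. Subtract their average and multiply by
$$\big(|C_{j\omega}|/(\ell P_\omega\gamma_{j\omega})\big)^{1/2}.$$
If $C_{j\omega}$ is empty, use zero. In a special state do the same for all positions together, with one direction and with vector values drawn from the law of the group.

Subtracting the average changes each coordinate by $O(\ell^{-1/2})$ in $L^{2k}$. The rescaling changes a bounded variable by at most $(\ell P_\omega)^{-1/2}$ in $L^2$. For large $\ell$, every group in the batch therefore has nearly its required conditional law in $W_{2k}$.

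Independent line values of variance $\gamma$, after their average is subtracted, have covariance $\gamma\ell\Pi_c$. The covariance of the batch in state $\omega$ is thus $\Pi^\omega/P_\omega$, where
$$\Pi^\omega=\bigoplus_j\sum_{c\in C_{j\omega}}\Pi_c.$$
The $\Pi^\omega$ are mutually orthogonal projections. After multiplication by $\sqrt{P_\omega}$, the batch has a bounded isotropic law on the range of $\Pi^\omega$.

The ranks of these projections, summed over all batches and states, are at most $(1-1/\ell)(n+O(1))$. For large $n$ we can therefore choose integers $N_\omega$ with sum $n+1$, each at least the total rank in its state and at least the threshold of Theorem 2. Apply that theorem to the batches of state $\omega$ on $N_\omega$ points, map the resulting vectors back to the ranges, and undo the multiplication by $\sqrt{P_\omega}$. Give each of these points probability $P_\omega/N_\omega$ and the value $a'=a(\omega)$.

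The noise $\zeta'$ has mean zero in every state. Its covariance is bounded by the direct sum over batches of $\sum_\omega\Pi^\omega$, which is at most $I$. Restoring the factors $\sqrt{v_j}$ completes the proof. ∎

### A.5. Completing the covariance

**Proof of Lemma 5.** The mean zero functions on the scenario space form a Hilbert space of dimension $n$. The lower bound on the probabilities gives
$$\|Z\|_\infty\le C\sqrt n\,\|Z\|_2,\qquad\|Z\|_{2k}\le Cn^{1/2-1/(2k)}\|Z\|_2.\tag{8}$$
Let $y_j=R^{1/2}e_j$, a unit vector. The map $y_j\mapsto X_j$ is a contraction. Write it as $UP$, where $U$ is an isometry from $\mathbb R^n$ onto that Hilbert space, $0\preceq P\preceq I$, and $P^2=R^{-1/2}\operatorname{Cov}(X)R^{-1/2}$. For any orthogonal $W$, the variables $X'_j=UWy_j$ have mean zero and covariance $R$.

We construct a random $W$ whose mean is a multiple of $P$. Divide an eigenbasis of $P$ into three parts of size at most $3n/8$. Let one part span $E$, with dimension $e$ and eigenvalues $\sigma_l$, and put
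$$\lambda_E=\frac{n-2e}{n-2e+\sum_l(1-\sigma_l)}.$$
Pair its eigenvectors with orthonormal vectors in $E^\perp$, and let $W_E^0$ rotate the $l$th of these planes by the angle $\arccos(\lambda_E\sigma_l)$. The compression of $W_E^0$ to $E^\perp$ has trace
$$n-2e+\lambda_E\sum_l\sigma_l=\lambda_E(n-e).$$
Conjugating $W_E^0$ by a Haar element of $SO(E^\perp)$ therefore gives a random orthogonal matrix with mean $\lambda_E(P|_E\oplus I)$. The product $W$ of the three independent matrices satisfies
$$\mathbb E_WW=\lambda P,\qquad0\le1-\lambda\le4\operatorname{tr}(I-P)/n.$$
It is a $4\theta$ Lipschitz function of the Haar matrices, where $\theta=\max_E\|W_E^0-I\|\le2$.

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). On a product of special orthogonal groups of order at least $q$, with the Hilbert Schmidt metric, an $L$ Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-(q-2)t^2/(24L^2))$.

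Put $\Delta_j=U(W-\lambda P)y_j$, so that $X'_j-X_j=\Delta_j-(1-\lambda)X_j$. The value of $\Delta_j$ at each point has mean zero over $W$ and, by (8), Lipschitz constant $C\theta\sqrt n$. Concentration and (8) give, for fixed $p$ and for $t>0$,
$$\mathbb E_W\|\Delta_j\|_p^p\le(C_p\theta)^p,\qquad\Pr\big(\|\Delta_j\|_{2k}>\mathbb E_W\|\Delta_j\|_{2k}+t\theta\big)\le e^{-ct^2n^{1/k}}.\tag{9}$$

In part (a),
$$\operatorname{tr}(I-P)\le\operatorname{tr}\big(R^{-1}(R-\operatorname{Cov}X)\big)\le\beta n/c_0.$$
Hence $1-\lambda\le C\beta$ and $\mathbb E_W\|\Delta_j\|_2^2=1-\lambda^2\mathbb EX_j^2\le C\beta$. Interpolation with the first bound in (9), for $p=4k$, shows that $\mathbb E_W\|\Delta_j\|_{2k}$ tends to zero with $\beta$, uniformly in $j$ and $n$. The second bound in (9) and a union bound over $j$ prove (a).

In part (b), $\|I-P\|\le\beta$. Once $\|X'-X\|_*\le C\sqrt\beta$ is known, the binomial expansion shows that it is enough to bound $|\mathbb E[X_j^{s-1}(X'_j-X_j)]|$ by $C\beta$. Note that $\|X_j^{s-1}\|_2\le C$.

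If $\beta\le n^{-1+1/k}$, take $W=I$. Then $\|X'_j-X_j\|_2\le\beta$, and (8) gives $\|X'-X\|_*\le C\sqrt\beta$, so both bounds hold.

Otherwise use the random $W$, for which $1-\lambda\le4\beta$ and $\theta\le C\sqrt\beta$. By (9), $\|X'-X\|_*\le C\sqrt\beta$ with probability tending to one. As a function of the Haar matrices, $\mathbb E[X_j^{s-1}\Delta_j]$ has mean zero and Lipschitz constant $C\sqrt\beta$. Its absolute value exceeds $\beta$ with probability at most $2e^{-cn\beta}\le2e^{-cn^{1/k}}$. A union bound over $j$ and $s$ finishes the proof. ∎

### A.6. General correlation matrices

**Proof of Proposition 6.** We may assume $\delta\le1/4$. Let $R$ have unit diagonal and independent entries above it, uniform on $[-c\delta/\sqrt n,\,c\delta/\sqrt n]$. For a small absolute constant $c$, we have $\|R-I\|\le\delta$ with probability tending to one (Vershynin, 2018, Section 4.4).

On this event, the matrix with entries $\sin(\pi R_{jl}/2)$ is within $\pi\delta/2+o(1)$ of $I$ and is positive definite. By the arcsine formula, the signs of a normal vector with that covariance have covariance $R$. They also have $S_j=0$ and $K_j=1$.

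Suppose that such an $R$ is reproduced by $N=\lfloor C_0n\rfloor$ scenarios with all kurtoses at most $1+\eta$, where zero probabilities are allowed. The matrix $Y=(\sqrt{p_i}\,x_{ji})$ satisfies $YY^\top=R$ and $\|Y\|\le2$, and
$$\mathbb E(|X_j|-1)^2\le\mathbb E(X_j^2-1)^2\le\eta.$$
Hence $Y$ is within $2\sqrt{\eta n}$ in Frobenius norm of a matrix $(\pm t_i)$, where $t_i$ is $\sqrt{p_i}$ rounded down to a multiple of $\sqrt{\eta/N}$. For large $n$ there are at most
$$2^{nN}\big(1+\sqrt{N/\eta}\big)^N\le e^{C_0n^2}$$
such matrices.

Two correlation matrices that lead to the same matrix $(\pm t_i)$ differ by at most $16\sqrt{\eta n}$ in Frobenius norm. Comparing volumes in dimension $\binom n2$, the random $R$ lies in a given ball of that radius with probability at most $(C\sqrt\eta/\delta)^{\binom n2}$. For small $\eta$, the union of all these events has probability tending to zero, so a matrix with the required properties exists. ∎

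## References

Alexeev, B., Jasper, J., Mixon, D.G., 2025. Asymptotically optimal approximate Hadamard matrices. arXiv:2511.14653.

Batson, J., Spielman, D.A., Srivastava, N., 2012. Twice-Ramanujan sparsifiers. SIAM Journal on Computing 41.

Beutelspacher, A., 1975. Partial spreads in finite projective spaces and partial designs. Mathematische Zeitschrift 145.

Chamberlain, G., Rothschild, M., 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. Econometrica 51.

Contreras, J.P., 2026. Feasible closed form moment matching for scenario generation through covariance rotations. arXiv:2610.23786.

Curto, R.E., Fialkow, L.A., 1991. Recursiveness, positivity, and truncated moment problems. Houston Journal of Mathematics 17.

di Dio, P.J., Schmüdgen, K., 2018. The multidimensional truncated moment problem: Carathéodory numbers. arXiv:1703.01494.

Ebeigbe, D., et al., 2021. A generalized unscented transformation for probability distributions. arXiv:2104.01958.

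Geyer, A., Hanke, M., Weissensteiner, A., 2014. No-arbitrage ROM simulation. Journal of Economic Dynamics and Control 45.

Høyland, K., Kaut, M., Wallace, S.W., 2003. A heuristic for moment-matching scenario generation. Computational Optimization and Applications 24.

Høyland, K., Wallace, S.W., 2001. Generating scenario trees for multistage decision problems. Management Science 47.

Jaming, P., Matolcsi, M., 2015. On the existence of flat orthogonal matrices. Acta Mathematica Hungarica 147.

Julier, S.J., 2003. The spherical simplex unscented transformation. Proceedings of the American Control Conference.

Kahane, J.-P., 1980. Sur les polynômes à coefficients unimodulaires. Bulletin of the London Mathematical Society 12.

Lau, L.C., Wang, R., Zhou, H., 2024. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

Ledermann, W., Alexander, C., Ledermann, D., 2011. Random orthogonal matrix simulation. Linear Algebra and its Applications 434.

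Lidl, R., Niederreiter, H., 1997. Finite Fields, second edition. Cambridge University Press.

McFarland, R.L., 1973. A family of difference sets in non-cyclic groups. Journal of Combinatorial Theory A 15.

Meckes, E.S., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

Mehrotra, S., Papp, D., 2013. Generating moment matching scenarios using optimization techniques. SIAM Journal on Optimization 23.

Minnozzi, R., Sagliano, M., 2026. A unified unscented transform for uncertainty quantification and propagation. arXiv:2611.41604.

OpenAI, 2026. Ultraflat real Littlewood polynomials. Preprint, github.com/openai/math.

Ponomareva, K., Roman, D., Date, P., 2015. An algorithm for moment-matching scenario generation with application to financial portfolio optimisation. European Journal of Operational Research 240.

Steinberg, D.M., Lin, D.K.J., 2006. A construction method for orthogonal Latin hypercube designs. Biometrika 93.

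Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wilson, R.M., 1972. Cyclotomy and difference families in elementary abelian groups. Journal of Number Theory 4.
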